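# A least squares proof of the local error comparison between Hellinger distance matching and kernel correlation

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen's Hellinger distance (HD) matching method has a local mean square error no larger than that of the kernel correlation (KC) method, for translations, affine transformations and rotations. We give one short proof for all three cases. The setting is a Gaussian kernel, distinct points, vanishing isotropic noise, and the estimator that tends to the true transformation. To first order both methods are weighted least squares fits, and the HD weight is a multiple of the identity, so the Gauss–Markov argument applies. We also correct the original KC formulas for translations, and prove the comparison of influence functions for a translation estimated in the presence of one distant outlier with a unique closest point.

**Keywords** Hellinger distance · Kernel correlation · Gauss–Markov theorem · Point set registration

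## 1 Introduction

Point set registration asks for a transformation that carries a model set onto a scene set when the correspondence between them is unknown. The KC method of Tsin and Kanade [10], developed further by Jian and Vemuri [8], links every model point to every scene point through a Gaussian kernel. The HD method of Chen [4] weights these links by two correspondence matrices, which are optimized together with the transformation.

The main result of [4] (Sect. 4.1) is that estimating the correspondence pays off under small noise: the *local mean square error* (LMSE) of HD never exceeds that of KC. The only earlier proof we know is the one given there. It consists of six calculations, one for each method under translations, affine transformations and rotations, and it assumes that the estimators are differentiable in the noise level. Its KC calculations also omit the first-order variation of the Gaussian weights, which changes the resulting values (Remark 1).

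We replace the six calculations by one argument. Each cost is smallest when the two configurations coincide. Its Hessian there therefore acts as the weight matrix of a least squares problem, and a scalar weight is optimal. The only property of the KC Hessian that we need is positive definiteness. The argument covers every smooth family of transformations with an injective Jacobian, provided that the true image points are distinct.

The ingredients are known. The final step is the textbook proof of the Gauss–Markov theorem. Propagating noise through a minimizer by implicit differentiation is described by Haralick [7], and Bonnabel, Barczyk and Goulette [1] point out that in registration the rematching of points must be taken into account. The closest work in spirit is that of Chernov and Lesort [5], who extend Kanatani's small-noise bound [9] for curve fitting to all regular estimators that are exact on exact data. The KC cost is a squared maximum mean discrepancy. Its Hessian is the information metric of Briol et al. [2], whose central limit theorem assumes that this metric is positive definite. Crane et al. [6] use its Fourier form and the implicit function theorem for registration, and Censi [3] uses implicit differentiation for the iterative closest point method. The closest point property and the one-outlier matching are due to Chen [4], and we prove both again. Our contribution is the reduction of Chen's comparison to the Gauss–Markov argument, with the required regularity proved.

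Section 2 defines the models and estimators. Section 3.1 proves the main result, and Section 3.2 treats outliers. The appendix contains the facts about global optimizers and the outlier matching. The proof of Theorem 1 does not use it.

### 1.1 General notations

- $z=(z_1,\dots,z_n)\in\mathbb R^{Nn}$: a configuration of $n$ points in $\mathbb R^N$.
- $K(u,v)=\exp(-\|u-v\|^2/\sigma^2)$: the kernel, with a fixed scale $\sigma>0$.
- $A^\dagger$, $\|A\|_F$: the pseudo-inverse and the Frobenius norm of a matrix.
- $\mathcal E$: expectation; $\mathrm i$: the imaginary unit.

## 2 Problem formulation

For configurations $z,y$, let $\mathrm{KC}(z,y)=\sum_{i,j}K(z_i,y_j)$ and

$$E_{HD}(z,y)=\max_{\mu^+,\mu^-}\sum_{i,j}\sqrt{\mu^+_{ij}\mu^-_{ij}}\;K(z_i,y_j). \tag{1}$$

The maximum is over nonnegative matrices such that each row of $\mu^+$ and each column of $\mu^-$ sums to $1$. The two costs are

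$$M_{HD}(z,y)=2n-2E_{HD}(z,y),\qquad M_{KC}(z,y)=\mathrm{KC}(z,z)-2\,\mathrm{KC}(z,y)+\mathrm{KC}(y,y).$$

Let $X=\{x_1,\dots,x_n\}$ be the model set. Let $T_\theta$, $\theta\in\mathbb R^k$, be a smooth family of transformations whose true member is $T_0$. Put

$$z(\theta)=(T_\theta x_1,\dots,T_\theta x_n),\qquad p=z(0),\qquad J=z'(0).$$

We observe $y=p+\bar\sigma\eta$, where $\eta$ has mean zero and identity covariance. Independent standard normal errors are one example.

An *estimator* is a local minimizer $\hat\theta(y)$ of $M(z(\theta),y)$, defined for $y$ near $p$, that tends to $0$ as $y\to p$. Its local mean square error is

$$\mathrm{LMSE}(\hat\theta)=\mathcal E\|\dot\theta\|^2,\qquad \dot\theta=\lim_{\bar\sigma\to0}\hat\theta(p+\bar\sigma\eta)/\bar\sigma .$$

In [4] it is taken for granted that the global minimizer tends to the truth, and for translations the expectation is taken before the limit. Appendix A.1 shows that these conventions give the same quantity.

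## 3 Comparison of the two models

### 3.1 Mean square error

**Theorem 1** *Suppose that $p_1,\dots,p_n$ are distinct and that $J$ has rank $k$. Then each model has an estimator, which is unique and smooth for $y$ near $p$, and*

$$\mathrm{LMSE}(\hat\theta_{KC})\ \ge\ \mathrm{LMSE}(\hat\theta_{HD})=\|J^\dagger\|_F^2 .$$

*Moreover, $\mathrm{Cov}(\dot\theta_{KC})-\mathrm{Cov}(\dot\theta_{HD})$ is positive semidefinite.*

*Proof* We first show that near $(p,p)$ each cost is smooth and nonnegative, vanishes when $z=y$, and has a positive definite Hessian $W=\nabla_z^2M(p,p)$.

**HD model.** Write $K_{ij}=K(z_i,y_j)$. Since $2\sqrt{ab}\le a+b$,

$$2E_{HD}(z,y)\le\sum_i\max_jK_{ij}+\sum_j\max_iK_{ij}. \tag{2}$$

Near $(p,p)$ all these maxima lie on the diagonal, so $\mu^+=\mu^-=I$ gives equality. Hence $M_{HD}=2\sum_i(1-K_{ii})$ there, and $W_{HD}=4\sigma^{-2}I$.

**KC model.** For $\omega\sim \mathrm{Normal}(0,2\sigma^{-2}I)$ we have $K(u,v)=\mathcal E\,e^{\mathrm i\omega\cdot(u-v)}$. Therefore

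$$M_{KC}(z,y)=\mathcal E\Big|\sum_j\big(e^{\mathrm i\omega\cdot z_j}-e^{\mathrm i\omega\cdot y_j}\big)\Big|^2,\qquad v^\top W_{KC}\,v=2\,\mathcal E\Big|\sum_j(\omega\cdot v_j)\,e^{\mathrm i\omega\cdot p_j}\Big|^2. \tag{3}$$

If the second expectation is zero, its sum vanishes for every $\omega$. Take $\omega=su$ with $s>0$, where the numbers $u\cdot p_j$ are distinct. Exponentials with distinct frequencies are linearly independent, so $u\cdot v_j=0$ for all $j$. Such vectors $u$ are dense, so $v=0$.

**Linearization.** For either cost, $\nabla_zM(y,y)=0$ for all $y$ near $p$. Differentiating this identity gives $\partial_y\nabla_zM(p,p)=-W$. An estimator solves

$$z'(\theta)^\top\nabla_zM(z(\theta),y)=0 .$$

This equation holds at $(0,p)$, where the derivatives of its left side in $\theta$ and in $y$ are $J^\top WJ$ and $-J^\top W$. The term containing $z''$ drops out because $\nabla_zM(p,p)=0$. Since $J^\top WJ$ is positive definite, the implicit function theorem gives a unique smooth solution near $(0,p)$. This solution is a local minimizer, and

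$$\dot\theta=B\eta,\qquad B=(J^\top WJ)^{-1}J^\top W. \tag{4}$$

**Comparison.** In both models $BJ=I$. Since $W_{HD}$ is scalar, $B_{HD}=(J^\top J)^{-1}J^\top=J^\dagger$. The difference $C=B_{KC}-B_{HD}$ satisfies $CJ=0$, and so $CB_{HD}^\top=0$. Thus

$$B_{KC}B_{KC}^\top=B_{HD}B_{HD}^\top+CC^\top .$$

Now $BB^\top$ is the covariance of $\dot\theta$, and its trace is the LMSE. ∎

The three results of [4] are special cases. Below, $\mathbf X=[x_1,\dots,x_n]\in\mathbb R^{N\times n}$, and the true image points are assumed distinct.

#### 3.1.1 Translations

For $t=t_0+\theta$ we have $J^\top J=nI$. Hence

$$\mathrm{LMSE}(t_{KC})\ge\mathrm{LMSE}(t_{HD})=N/n .$$

#### 3.1.2 Affine transformations

Take $A=A_0+\Theta$ with the Frobenius norm, so that $J\Theta=\Theta\mathbf X$. A direction with $\Theta\mathbf X=0$ moves no point and cannot be estimated. We restrict $\Theta$ to the orthogonal complement of these directions, as the pseudo-inverse in [4] does implicitly. Then $J^\dagger V=V\mathbf X^\dagger$, and

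$$\mathrm{LMSE}(A_{KC})\ge\mathrm{LMSE}(A_{HD})=N\|\mathbf X^\dagger\|_F^2 .$$

To include a translation, append a row of ones to $\mathbf X$. The values $1/n$ and $\|\mathbf X^\dagger\|_F^2$ in [4] correspond to the normalization $\mathcal E\|\eta_i\|^2=1$, whereas ours is $\mathcal E\|\eta_i\|^2=N$.

#### 3.1.3 Rotations

Take $Q=Q_0e^S$ with $S$ skew-symmetric, again orthogonal to the directions with $S\mathbf X=0$. Then $\|\dot Q\|_F=\|\dot S\|_F$ and $JS=Q_0S\mathbf X$. In an orthonormal eigenbasis of $\mathbf X\mathbf X^\top$, with eigenvalues $\lambda_a$,

$$\|JS\|_F^2=\sum_{a<b}(\lambda_a+\lambda_b)S_{ab}^2,\qquad \|S\|_F^2=2\sum_{a<b}S_{ab}^2 .$$

Hence

$$\mathrm{LMSE}(Q_{KC})\ge\mathrm{LMSE}(Q_{HD})=\sum_{a<b,\ \lambda_a+\lambda_b>0}\frac{2}{\lambda_a+\lambda_b}.$$

*Remark 1* The proof needs no formula for the KC error, but (4) supplies one. For translations, let $d_{ij}=x_i-x_j$ and

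$$H_j=\sum_iK(x_i,x_j)\Big(I-\frac{2\,d_{ij}d_{ij}^\top}{\sigma^2}\Big),\qquad H=\sum_jH_j . \tag{5}$$

Differentiating $K$ twice shows that the $j$th block of $J^\top W_{KC}$ is $4\sigma^{-2}H_j$. So $H$ is positive definite and $\dot t_{KC}=H^{-1}\sum_jH_j\eta_j$. The two errors are equal exactly when $C=0$, that is, when all $H_j$ are equal.

The formula in [4] lacks the term $2d_{ij}d_{ij}^\top/\sigma^2$. For $X=\{-1,0,1\}\subset\mathbb R$ and $\sigma^2=2$, it gives $\mathrm{LMSE}(t_{KC})\approx0.338$, while the correct value is about $0.356$.

The omission also affects the condition for equality in [4], which requires $\sum_iK(x_i,x_j)$ to be independent of $j$. The set above never satisfies it. Yet $H_1=H_3$, and $H_2-H_1$ changes sign between $\sigma^2=1$ and $\sigma^2=2$, so equality occurs at some intermediate scale.

### 3.2 Robustness against outliers

We turn to the secondary result of [4] (Sect. 4.2). Let the scene set equal $X$, and add to the model set an outlier $x$ of weight $\alpha>0$. In the HD model, (1) gains a row, in which $\mu^+$ sums to $\alpha$. In the KC model, the terms containing $x$ are multiplied by $\alpha$.

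Let $F(t,\alpha)$ be the similarity, $E_{HD}$ or $\mathrm{KC}$, between the scene set and the model set translated by $t$. Let $t(\alpha)$ be a global maximizer. The *influence function* is $\mathrm{IF}=\lim_{\alpha\downarrow0}t(\alpha)/\alpha$.

**Theorem 2** *Suppose that the points of $X$ are distinct and that $x_n$ is the unique point of $X$ closest to $x$. Put $r=\|x-x_n\|$, and let $H$ be as in (5). Then*

$$\mathrm{IF}_{HD}=\frac{x_n-x}{n}\,e^{-2r^2/\sigma^2},\qquad \mathrm{IF}_{KC}=H^{-1}\sum_j(x_j-x)K(x,x_j).$$

*If $r\ge\operatorname{diam}X$, then $\|\mathrm{IF}_{HD}\|\le n\,e^{-r^2/\sigma^2}\|\mathrm{IF}_{KC}\|$. As $r\to\infty$ with $X$ and $\sigma$ fixed, $-\log\|\mathrm{IF}_{HD}\|\sim2r^2/\sigma^2$ and $-\log\|\mathrm{IF}_{KC}\|\sim r^2/\sigma^2$.*

*Proof* Appendix A.2 shows that $t(\alpha)\to0$ in both models and that, for small $t$ and $\alpha\ge0$,

$$F_{HD}=(n-1)e^{-\|t\|^2/\sigma^2}+\Big(e^{-2\|t\|^2/\sigma^2}+\alpha K(x+t,x_n)^2\Big)^{1/2}. \tag{6}$$

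The right side is smooth near $(0,0)$, and so is $F_{KC}$. At $(0,0)$ we have $\nabla_tF=0$ and the following second derivatives.

**HD model.** $\nabla_t^2F=-2n\sigma^{-2}I$ and $\partial_\alpha\nabla_tF=2\sigma^{-2}(x_n-x)e^{-2r^2/\sigma^2}$.

**KC model.** $\nabla_t^2F=-2\sigma^{-2}H$ and $\partial_\alpha\nabla_tF=2\sigma^{-2}\sum_j(x_j-x)K(x,x_j)$.

The implicit function theorem gives $\mathrm{IF}=-(\nabla_t^2F)^{-1}\partial_\alpha\nabla_tF$, which proves both formulas.

If $r\ge\operatorname{diam}X$, then $(x_j-x)\cdot(x_n-x)\ge0$ for every $j$. The sum in $\mathrm{IF}_{KC}$ then has norm at least $re^{-r^2/\sigma^2}$. By (5), the eigenvalues of $H$ are at most $n^2$. Therefore

$$n^{-2}r\,e^{-r^2/\sigma^2}\le\|\mathrm{IF}_{KC}\|\le2n\|H^{-1}\|\,r\,e^{-r^2/\sigma^2},$$

and the remaining claims follow. ∎

*Remark 2* The formula for $\mathrm{IF}_{HD}$ is that of [4], while the formula for $\mathrm{IF}_{KC}$ there needs the correction of Remark 1. The decay exponents agree when $\sigma_{HD}^2=2\sigma_{KC}^2$, as stated in [4].

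The comparison does need a restriction on the position of the outlier. For $X=\{-1,1\}$ and $\sigma=1$, the function $\sum_jK(\cdot,x_j)$ has a maximum in $(0,1)$. An outlier placed there has $\mathrm{IF}_{KC}=0$ and $\mathrm{IF}_{HD}\neq0$.

## 4 Discussion and conclusion

Near an exact match of distinct points, the HD method agrees to first order with ordinary least squares under the true correspondence. The KC method agrees with a weighted least squares fit whose weights couple different points. Under isotropic noise this coupling cannot reduce the variance, and the loss in LMSE is exactly $\|C\|_F^2$.

As in [4], these are infinitesimal statements. They do not compare the methods at a fixed noise level, and they do not say which optimum a numerical algorithm reaches.

## Appendix A Auxiliary proofs

### A.1 Global minimizers

Consider one of the families in Sections 3.1.1–3.1.3, with $T_0$ invertible. Let $\mathcal O$ be the set of all configurations $T(X)$ that it produces. This set is an affine subspace or an orbit of a compact group. It is therefore closed, and $\theta\mapsto z(\theta)$ is a chart of $\mathcal O$ at $p$.

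**Claim.** *For $y$ near $p$, the cost $M(\cdot,y)$ has global minimizers on $\mathcal O$, and the one nearest to $p$ is $z(\hat\theta(y))$. For translations it is the only one, and any measurable choice $\hat t$ of global minimizer satisfies $\lim_{\bar\sigma\to0}\mathcal E\|\hat t-t_0\|^2/\bar\sigma^2=\mathrm{LMSE}(\hat t)$.*

We must choose the nearest minimizer because a symmetric set, such as a square, has several exact alignments.

*Proof* Both costs are continuous. By (2), and by the Cauchy–Schwarz inequality applied to (3) and $e^{\mathrm i\omega\cdot z_l}$,

$$M_{HD}\ge\sum_i\big(1-\max_jK_{ij}\big)+\sum_j\big(1-\max_iK_{ij}\big),\qquad M_{KC}^{1/2}\ge1-\sum_jK_{lj}\quad\text{for each }l.$$

So for $y$ near $p$, the sets $\{z:M(z,y)\le1/2\}$ lie in one bounded set. Also, $M(z,p)=0$ only if $z$ is a relabelling of $p$. For HD this holds because every $p_j$ must occur among the $z_i$. For KC it follows from (3) and the linear independence of exponentials. Since $M(p,y)\to0$ as $y\to p$, global minimizers exist and accumulate only at relabellings $\pi p\in\mathcal O$.

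The family is closed under composition, and $\mathcal O$ consists of the images of $p$ under it. So $\pi p\in\mathcal O$ implies that $\pi$, and hence its power $\pi^{-1}$, maps $\mathcal O$ into itself. Relabelling $z$ does not change the cost, so $\pi^{-1}$ carries a minimizer near $\pi p$ to one near $p$. The nearest minimizer thus tends to $p$, and it equals $z(\hat\theta(y))$ by the uniqueness in Theorem 1. For translations, a comparison of centroids shows that $\pi$ is the identity.

For translations and arbitrary $y$, the similarity is positive, continuous and vanishes as $t\to\infty$, so it has a maximizer $\hat t$. After fixing the optimal $\mu^\pm$ in the HD case, $\hat t$ maximizes a nonzero, nonnegative combination of Gaussians centred at the points $y_j-x_i$. It is therefore a weighted mean of these points, and

$$\|\hat t-t_0\|\le\operatorname{diam}X+\|y-p\|.$$

Together with smoothness near $p$, this gives $\|\hat t-t_0\|\le c\|y-p\|$ for all $y$ and some constant $c$. Dominated convergence, with bound $c^2\|\eta\|^2$, completes the proof. ∎

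### A.2 One outlier

**Convergence.** By A.1, $F(\cdot,0)$ is maximal only at $t=0$. It is continuous and vanishes at infinity. Uniformly in $t$, the outlier raises $F_{KC}$ by an amount between $0$ and $n\alpha$. It raises $F_{HD}$ by an amount between $0$ and $\sqrt{n\alpha}$, because its row contributes at most $\sum_j(\mu^+_{n+1,j})^{1/2}\le\sqrt{n\alpha}$. Hence $t(\alpha)\to0$.

**Proof of (6).** We use the dual variables of [4, B.4]. Put $x_{n+1}=x$, $w_1=\dots=w_n=1$, $w_{n+1}=\alpha$ and $K_{ij}=K(x_i+t,x_j)$. Define

$$\nu(i)=\min(i,n),\qquad s_j=\Big(\sum_{i:\,\nu(i)=j}w_iK_{ij}^2\Big)^{1/2}.$$

At $(t,\alpha)=(0,0)$ every $s_j$ equals $1$, so $j\mapsto K_{ij}^2/s_j$ has a strict maximum at $\nu(i)$. This persists for small $t$ and $\alpha$. Summing the inequalities

$$2\sqrt{\mu^+_{ij}\mu^-_{ij}}\,K_{ij}\le\mu^+_{ij}K_{ij}^2/s_j+\mu^-_{ij}s_j$$

gives $F_{HD}\le\sum_js_j$. Equality holds when $\mu^+_{ij}=w_i$ and $\mu^-_{ij}=w_iK_{ij}^2/s_j^2$ for $j=\nu(i)$, with all other entries zero. Finally, $\sum_js_j$ is the right side of (6). ∎
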